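# ON THE WORST-CASE OPTIMAL CORRECTION OF DENSITY ESTIMATORS UNDER CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

Gajek (1986) showed, under two hypotheses, that shifting and truncating a density estimator makes it a bona fide density without increasing its weighted IMSE. We find the exact worst-case cost of being bona fide under every integrated convex loss. This is done for estimators of total mass one, and for estimators whose positive part has mass at least one, subject to a mild integrability condition. In both classes Gajek's correction attains the best factor for all losses at once. No bona fide estimator, however it uses the sample, guarantees a smaller factor at any sample size. The losses for which the correction is free are characterized. Under either one of Gajek's hypotheses we also obtain the sharp factor in every rearrangement invariant norm; in $L_p$ it is Franchetti's constant. The two hypotheses cannot both be dropped, even for the IMSE.

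*AMS subject classifications.* Primary 62G07; secondary 62C20, 46E30.

*Key words and phrases.* Bona fide density estimator, convex loss, $L_p$ risk, centering inequality, minimax risk.

## 1. Introduction

Higher order kernel estimators and orthogonal series estimators may take negative values or have the wrong total mass. One would like to replace such an estimator by a bona fide density at no cost in risk, for every sample size and every true density. The following results bear on this problem.

(1) Gajek (1986) treated the integrated mean square error (IMSE) with weight $h$. He assumed that $1\le\int\hat f<\infty$ and $\int dt/h(t)<\infty$. He proved that the density of the form $\max(0,\hat f-\alpha/h)$ is an orthogonal projection of $\hat f$, and hence at least as good as $\hat f$.

(2) Glad, Hjort and Ushakov (2003) obtained the same conclusion for $h=1$ on the whole line, provided that $\int\max(0,\hat f)\ge1$. In the remaining case they increase the IMSE by an arbitrarily small amount. See Efromovich (1999) for the projection on an interval, and Hall and Murison (1993) for an asymptotic study of corrected kernel estimators.

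(3) Devroye and Györfi (1985, pages 269–270) showed that if $\int\hat f=1$, then renormalizing the positive part does not increase the $L_1$ error. Their methods are also the subject of Kałuszka (1998), which we have not been able to consult.

(4) In other norms one can pass to a nearest density, which costs at most a factor 2 by the triangle inequality. The Euclidean projection onto a simplex is also a nearest point in $\ell_\infty$ [Xia and Koltchinskii (2016)] and in $\ell_1$ [Tang et al. (2026)]. The cost can be real. For discrete distributions of bounded entropy, Han, Jiao and Weissman (2015) found that requiring a probability vector asymptotically doubles the minimax $\ell_1$ risk.

These results leave open which losses permit a free correction, what the cost is for the others, and whether each loss needs its own correction. We answer the three questions for integrated convex losses, for estimators of mass one and for estimators whose positive part has mass at least one. Within either class, if some bona fide procedure guarantees a given factor for all estimators and all densities, then Gajek's correction guarantees it sample by sample (Theorem 1).

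The same holds for rearrangement invariant norms, and there either one of Gajek's hypotheses suffices (Theorem 2). In $L_3$, for example, the factor 2 becomes $1.0957\ldots$. The $L_p$ constants are sharp also for minimax risks and for kernel estimators (Theorem 3). Without both hypotheses a free correction can fail to exist (Theorem 4).

The proofs reduce the problem to comparing a moment of a random variable with the corresponding centered moment. That comparison is not ours. Its sharp $L_p$ constant is due to Franchetti (1990); see also Móri (2009) and Shargorodsky and Sharia (2020). Pinelis (2013) treated general moment functions. Our contribution is the reduction, in both directions, and its consequences.

## 2. The main results

Let $S\subset\mathbb R^q$ be a Borel set of positive Lebesgue measure, let $h:S\to(0,\infty)$ be Borel, and put $\mu(dt)=dt/h(t)$. This measure is $\sigma$-finite and nonatomic. From now on, densities and integrals refer to $\mu$, so Lebesgue densities and their estimators are multiplied by $h$.

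An *estimator* is a real Borel function $\hat f(t,x^n)$ of $t\in S$ and an i.i.d. sample $x^n$. It is *bona fide* if it is a density in $t$ for every sample. Bona fide estimators may also be randomized.

A *loss* is a convex function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$. It need not be even or smooth. Write

$$L_\varphi(v)=\int\varphi(v)\,d\mu,\qquad R_\varphi(\hat f,f)=E_fL_\varphi(\hat f-f),$$

and write $R_p$ when $\varphi(x)=|x|^p$. In terms of Lebesgue densities, $R_p$ is the $L_p$ risk with weight $h^{p-1}$. In particular, $R_2$ is Gajek's weighted IMSE, and his condition on $h$ reads $\mu(S)<\infty$.

Let $\mathscr U$ consist of the real Borel functions $u$ with $\int(u-s)_+d\mu<\infty$ for all $s>0$. It contains $L_1+L_p$ for every $1\le p<\infty$. Put

$$\mathscr U_+=\Big\{u\in\mathscr U:\int u_+\,d\mu\ge1\Big\},\qquad \mathscr U_1=\Big\{u\in L_1:\int u\,d\mu=1\Big\}\subset\mathscr U_+ .$$

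**THE CORRECTION.** *Let $u\in\mathscr U$, and suppose that $\int u_+d\mu\ge1$ or $\mu(S)<\infty$. Put*

$$u^*=(u-\alpha)_+,\qquad\text{where }\alpha\text{ solves }\int(u-\alpha)_+\,d\mu=1. \tag{1}$$

The integral in (1) is continuous in $\alpha>0$ and strictly decreasing while positive. It tends to $0$ as $\alpha\to\infty$ and to $\int u_+d\mu$ as $\alpha\downarrow0$. Hence each $u\in\mathscr U_+$ has a unique solution, and $\alpha\ge0$. If $\mu(S)<\infty$, the integral is continuous on $\mathbb R$ and tends to $\infty$ as $\alpha\to-\infty$. This gives a unique $\alpha<0$ in the remaining case. By monotonicity and Tonelli's theorem, $\alpha$ is a measurable function of the sample when $u=\hat f(\cdot,x^n)$. Under Gajek's hypotheses, (1) is the limit of his P-Algorithm.

**THEOREM 1.** *Let $\varphi\le\psi$ be losses and let $n\ge1$. Let either*

$$\mathscr C=\mathscr U_+,\ \ a=0,\qquad\text{or}\qquad \mathscr C=\mathscr U_1,\ \ a=-\psi'(0-).$$

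(i) *The following statements are equivalent.*

(a) *For every estimator $\hat f$ with values in $\mathscr C$ there is a bona fide estimator $\bar f$ such that $R_\varphi(\bar f,f)\le R_\psi(\hat f,f)$ for all bounded densities $f$.*

(b) *$L_\varphi(u^*-f)\le L_\psi(u-f)$ for all $u\in\mathscr C$ and all densities $f$.*

(c) *For every $\alpha\ge0$ and every two-valued random variable $X$ with $EX=0$,*

$$E\varphi(X)\le E\psi(X+\alpha)+a\alpha. \tag{2}$$

(ii) *If $\psi=\varphi$, these statements hold if and only if, for some $c\ge0$,*

$$x\mapsto\varphi(x)+ax-cx^2\quad\text{is nondecreasing on }\mathbb R. \tag{3}$$

*In that case, for all $u\in\mathscr C$ and all densities $f$,*

$$L_\varphi(u-f)\ge L_\varphi(u^*-f)+c\int(u_+-u^*)^2d\mu+\int_{\{u<0\}}[\varphi(u)+au]\,d\mu, \tag{4}$$

*and both added terms are nonnegative.*

**REMARK 1.** Take $\psi=K\varphi$. The least factor $K\ge1$ that any bona fide procedure can guarantee on $\mathscr C$ is

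$$K(\varphi,\mathscr C)=\sup_{x,y>0,\ \alpha\ge0}\ \frac{y\varphi(x)+x\varphi(-y)}{y\varphi(x+\alpha)+x\varphi(\alpha-y)+a\alpha(x+y)}, \tag{5}$$

where $a$ is computed from $\varphi$ and $0/0=1$. Whenever this factor is finite, it is attained by (1), which does not depend on $\varphi$. For $a=0$, (5) is a one-sided form of the re-centering constant of Pinelis (2013).

**REMARK 2.** For $\varphi(x)=x^2$ and $c=1$, (4) becomes $\|u-f\|_2^2\ge\|u^*-f\|_2^2+\|u-u^*\|_2^2$. This is Gajek's inequality for the corrected estimator, and it contains the domination result of Glad, Hjort and Ushakov. Criterion (3) also decides the following cases.

- On $\mathscr U_+$, the only even losses that permit a free correction are the multiples of $x^2$.
- On $\mathscr U_1$, an even loss permits one exactly when, for some $c\ge0$, $|\varphi'(x)-2cx|\le\varphi'(0+)$ for almost all $x>0$. Thus $|x|$ and $\max(|x|,x^2)$ qualify, while Huber's loss does not.
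- In both classes, the loss $\beta x_+^2+x_-^2$ qualifies exactly when $\beta\ge1$.
- In both classes, the LINEX loss $e^{\beta x}-\beta x-1$ qualifies for $\beta>0$, with $c=\beta^2/2$. For $\beta<0$ no finite factor is possible, since the ratio in (5) tends to $e^{|\beta|\alpha}$ as $y\to\infty$.

**REMARK 3.** Part (iii) of Gajek's theorem asserts a different optimality, namely that (1) maximizes the least gain over all $f$. This is true for the loss at a fixed sample, but it does not pass to risks. Take $S=[0,1]$, $h=1$, $n=1$ and $\varepsilon>0$. Let $\hat f$ equal $\varepsilon$ on the half of $S$ containing $x_1$, and $2+\varepsilon$ on the other half. The correction (1) gains $\varepsilon^2$ in IMSE. If $\pi$ is the probability of the left half, the constant estimator $\bar f=1$ gains $\varepsilon^2+3-8\pi(1-\pi)\ge\varepsilon^2+1$. Accordingly, optimality in this paper always concerns guarantees over a class of estimators. A particular estimator may have better corrections.

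We turn to norms. Let $\|\cdot\|$ be a rearrangement invariant Banach function norm on $(S,\mu)$, in the sense of Bennett and Sharpley (1988), which includes the Fatou property. Examples are the $L_p$, Orlicz and Lorentz norms. For $0<\mu(A)<\infty$ define

$$Q_Av=\Big(v-\frac1{\mu(A)}\int_Av\,d\mu\Big)1_A,\qquad \kappa=\sup_A\ \sup_{\|v\|\le1}\|Q_Av\| .$$

Then $1\le\kappa\le2$.

**THEOREM 2.** (i) *Let $u\in\mathscr U$, and suppose that $\int u_+d\mu\ge1$ or $\mu(S)<\infty$. Then $\|u^*-f\|\le\kappa\|u-f\|$ for every density $f$.*

(ii) *Let $1\le\kappa'<\kappa$ and $n\ge1$. There is a bounded estimator $\hat f\ge0$ with $1\le\int\hat f\,d\mu<\infty$ such that every bona fide estimator $\bar f$ satisfies $E_f\|\bar f-f\|>\kappa'E_f\|\hat f-f\|$ for some bounded density $f$.*

For $1<p<\infty$ put

$$C_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.$$

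Franchetti's theorem [see Shargorodsky and Sharia (2020), Section 1] states that

$$E|Z-EZ|^p\le C_p^p\,E|Z|^p \tag{6}$$

for every random variable $Z\in L_p$, with equality for some two-valued $Z$. One has $C_2=1$, and $1<C_p\le2^{|1-2/p|}$ for $p\ne2$. For instance, $C_3=1.0957\ldots$ and $C_4=1.2115\ldots$. The best constants in the corresponding norm inequality at the endpoints are $C_1=C_\infty=2$. Hence $\kappa=C_p$ for the $L_p$ norm, and under the assumptions of Theorem 2(i),

$$\|u^*-f\|_p\le C_p\|u-f\|_p\qquad\text{for all }1\le p\le\infty. \tag{7}$$

For a nonempty class $\mathscr F$ of densities, let $r_n(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}R_p(\hat f,f)$. Let $r_n^*(\mathscr F)$ be the same infimum taken over bona fide estimators.

**THEOREM 3.** *Let $1<p<\infty$ and $p\ne2$.*

(i) *$K(|\cdot|^p,\mathscr U_1)=K(|\cdot|^p,\mathscr U_+)=C_p^p$.*

(ii) *$r_n^*(\mathscr F)\le C_p^p\,r_n(\mathscr F)$ for all $\mathscr F$ and $n$, whether or not $\mu(S)$ is finite. There is a uniformly bounded class $\mathscr F$ for which equality holds, with $0<r_n(\mathscr F)<\infty$, for every $n$.*

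(iii) *Let $S=\mathbb R$, $h=1$, $m\ge1$ and $1\le K<C_p^p$. There are an integer $n_0$ and a smooth compactly supported kernel $W$, with integral one and vanishing moments of orders $1,\dots,m$, having the following property. Let $\hat f$ be the kernel estimator with kernel $W$, any nonrandom bandwidth and $n\ge n_0$. Then every bona fide estimator $\bar f$ satisfies $R_p(\bar f,f)>KR_p(\hat f,f)$ for some bounded density $f$ of compact support.*

**REMARK 4.** The densities used in Theorem 3 oscillate on fine scales. We do not claim that the factor $C_p^p$ is incurred at a fixed smooth density, or asymptotically over a smoothness class.

The last theorem shows that Gajek's two hypotheses cannot be removed together, even if the correction may use the whole sample. Its "if" part is the usual projection argument.

**THEOREM 4.** *Let $n\ge1$. The following holds if and only if $\mu(S)<\infty$: for every estimator $\hat f$ there is a bona fide estimator $\bar f$ with $R_2(\bar f,f)\le R_2(\hat f,f)$ for all bounded densities $f$.*

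**REMARK 5.** The mass condition cannot be omitted from the equivalence of (a) and (b) in Theorem 1, even when $\mu(S)<\infty$. Take $S=[0,1]$, $h=1$ and $\varphi(x)=\psi(x)=(x-1)_+$. On $\mathscr U_+$ the correction (1) is free, by (3). If $\int u_+d\mu<1$, then $\max(u,\gamma)$ is a density for some $0<\gamma\le1$, and its loss never exceeds that of $u$. So (a) holds on all of $\mathscr U$. But for $u=2\cdot1_{[0,1/4]}$ and $f$ vanishing on $[0,1/4]$, the correction (1) raises the loss from $1/4$ to $3/8$.

## 3. Proof of Theorem 1

We need three lemmas. The first is the dual form of the familiar reduction to two-point laws, which Móri (2009) used to prove (6).

**LEMMA 1.** *Let $G:\mathbb R\to\mathbb R$ satisfy $G(0)\ge0$, and $EG(X)\ge0$ for every two-valued $X$ with $EX=0$. Then there is a real $\lambda$ such that $G(x)\ge\lambda x$ for all $x$.*

**PROOF.** For $x,y>0$ we have $yG(x)+xG(-y)\ge0$, that is, $-G(-y)/y\le G(x)/x$. Choose $\lambda$ between the supremum of the left side and the infimum of the right side. □

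The next lemma compares the nonlinear map (1) with centering on a set of finite measure.

**LEMMA 2.** *Let $u^*$ be given by* (1) *with $\alpha\ne0$, and let $f$ be a density. Put $e=u-f$ and $d=u^*-f$. There are a set $A$ with $0<\mu(A)<\infty$ and an integrable function $w$, vanishing off $A$, with $\int w\,d\mu=0$, such that*

$$L_\varphi(d)\le L_\varphi(w)\quad\text{for every loss }\varphi. \tag{8}$$

*Moreover, $v=(w+\alpha)1_A$ satisfies at each point*

$$v=e\quad\text{or}\quad v=0\quad\text{or}\quad e\le v\le0. \tag{9}$$

**PROOF.** Let $B=\{u\le\alpha,\ f<\alpha\}$. Where $u>\alpha$ we have $d+\alpha=e$. Where $u\le\alpha\le f$ we have $d+\alpha=\alpha-f\in[e,0]$. Thus $d+\alpha$ satisfies (9) off $B$.

If $\alpha<0$, then $B$ is empty and $\mu(S)<\infty$, so we take $A=S$ and $w=d$.

Let $\alpha>0$. The set $S\setminus B=\{u>\alpha\}\cup\{f\ge\alpha\}$ has positive measure by (1). Its measure is finite because $u\in\mathscr U$ and $f\in L_1$. Since $\mu$ is nonatomic and $\int_Bf\,d\mu\le\alpha\mu(B)$, there is $B'\subset B$ with $\alpha\mu(B')=\int_Bf\,d\mu$. Put $A=(S\setminus B)\cup B'$ and

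$$w=d\ \text{ on }S\setminus B,\qquad w=-\alpha\ \text{ on }B',\qquad w=0\ \text{ on }B\setminus B'.$$

On $B$ we have $d=-f$, so $\int w\,d\mu=\int d\,d\mu=0$. Also $v=0$ on $B$, which completes (9). Finally, convexity gives $\varphi(-f)\le(f/\alpha)\varphi(-\alpha)$ on $B$. Therefore

$$\int_B\varphi(d)\,d\mu\le\mu(B')\varphi(-\alpha)=\int_B\varphi(w)\,d\mu,$$

and (8) follows. □

For the converse we use the standard device of perturbing a density independently on many small cells. Let $X$ be two-valued with $EX=0$. Take a set $A$ with $\mu(A)=1/M$, where $M\ge\max X$, and divide it into $N$ cells of equal measure. Let $\mathscr F_N$ consist of the functions

$$f=(M-Y)1_A,$$

where $Y$ has the law of $X$ under the normalized measure $\mu$ on each cell. These functions are densities, with a bound that does not depend on $N$.

**LEMMA 3.** *Let $\varphi$ be a loss and $\Phi(y)=E\varphi(X+y)$. Suppose that $\Phi(\alpha)<\Phi(0)$ for some $\alpha>0$. Then, for every $n$ and every bona fide estimator $\bar f$,*

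$$\liminf_{N\to\infty}\ \sup_{f\in\mathscr F_N}R_\varphi(\bar f,f)\ge\mu(A)\,E\varphi(X).$$

**PROOF.** By convexity, $b=-\Phi'(0+)$ is positive, and $\Phi(y)\ge\Phi(0)-by$ for all $y$.

Let $\xi$ be a function of period one that has the law of $X$ on $[0,1)$. On the $j$th cell choose a function $U_j$ that is uniformly distributed on $[0,1)$ under the normalized measure, and put $Y=\xi(U_j+\theta_j)$ there. Independent uniform $\theta_1,\dots,\theta_N$ then define a prior on $\mathscr F_N$.

Let $D$ be the union of the cells containing no observation, so that $M\mu(D)\ge1-n/N$. The likelihood does not involve the parameters of these cells. Given the sample and any auxiliary randomization, those parameters therefore remain uniform. Hence $Y(t)$ has the conditional law of $X$ for each $t\in D$. By Tonelli's theorem, the posterior expected loss is at least

$$\int_D\Phi(\bar f-M)\,d\mu\ \ge\ \mu(D)\Phi(0)-b\,[1-M\mu(D)]\ \ge\ \Big(1-\frac nN\Big)\mu(A)\Phi(0)-\frac{bn}N .$$

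The first inequality uses $\int_D\bar f\,d\mu\le1$. The maximal risk is at least the Bayes risk, and we let $N\to\infty$. □

We now prove part (i). Statement (b) implies (a), with $\bar f=\hat f^*$.

*(c) implies (b).* Let $u\in\mathscr C$, so that $\alpha\ge0$ in (1), and put $e=u-f$, $d=u^*-f$. If $\alpha=0$, then $d$ lies between $0$ and $e$. Hence $\varphi(d)\le\varphi(e)\le\psi(e)$.

Let $\alpha>0$, and take $A,w,v$ from Lemma 2. We claim that

$$\psi(e)\ge\psi(v)+a(v-e). \tag{10}$$

This is trivial where $v=e$. Where $v=0$, it holds because $-a$ is a subgradient of $\psi$ at $0$. Where $e\le v\le0$, it holds because all slopes of $\psi$ on $(-\infty,0]$ are at most $-a$.

If $a\ne0$, then $u\in\mathscr U_1$, so $\int e\,d\mu=0$ and $\int(v-e)\,d\mu=\alpha\mu(A)$. In both classes, integration of (10) therefore gives

$$L_\psi(e)\ge\int_A[\psi(w+\alpha)+a\alpha]\,d\mu .$$

Apply Lemma 1 to $G(x)=\psi(x+\alpha)+a\alpha-\varphi(x)$. The last integrand is then at least $\varphi(w)+\lambda w$. Since $\int w\,d\mu=0$, we obtain $L_\psi(e)\ge L_\varphi(w)\ge L_\varphi(d)$ by (8).

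*(a) implies (c).* Suppose that $E\varphi(X)>E\psi(X+\alpha)+a\alpha$ for some $X$ and $\alpha\ge0$. Since $\psi\ge\varphi$, we have $\alpha>0$ and $\Phi(\alpha)<\Phi(0)$. Thus Lemma 3 applies to every set $A$ of sufficiently small positive measure.

If $\mathscr C=\mathscr U_+$, take $\hat f=(M+\alpha)1_A$. For every $N$ and every $f\in\mathscr F_N$,

$$R_\psi(\hat f,f)=\mu(A)E\psi(X+\alpha)<\mu(A)E\varphi(X).$$

By Lemma 3, (a) fails.

If $\mathscr C=\mathscr U_1$, fix a set $B$ of finite positive measure whose complement has positive measure, and choose $A$ in that complement. Put $s=\alpha\mu(A)/\mu(B)$ and $\hat f=(M+\alpha)1_A-s1_B$. Then $\hat f\in\mathscr U_1$, and for $f\in\mathscr F_N$,

$$R_\psi(\hat f,f)=\mu(A)\big[E\psi(X+\alpha)+\alpha\,\psi(-s)/s\big].$$

As $\mu(A)\to0$ we have $\psi(-s)/s\to a$. So for small $\mu(A)$ the bracket is less than $E\varphi(X)$, and (a) fails again. This proves (i).

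To prove (ii), first assume (c) with $\psi=\varphi$. Subtract $E\varphi(X)$ in (2), divide by $\alpha$ and let $\alpha\downarrow0$. This gives $E[\varphi'(X+)+a]\ge0$. By Lemma 1, $\varphi'(x+)+a\ge\lambda x$ for all $x$. At $x=-1$ the left side is nonpositive, so $\lambda\ge0$. Thus (3) holds with $c=\lambda/2$.

Conversely, assume (3) and put $\chi(x)=\varphi(x)+ax$, a nonnegative function. Where $u\ge0$ we have $e-d=\min(u,\alpha)\ge0$, and so

$$\chi(e)-\chi(d)\ge c(e^2-d^2)=c(e-d)^2+2cd(e-d)\ge c(u_+-u^*)^2+2c\alpha d .$$

The last step holds because either $e-d=\alpha$, or $e-d<\alpha$ and $d=-f\le0$.

Where $u<0$ we have $e=d+u$ with $d\le0$. A convex function vanishing at $0$ is superadditive on $(-\infty,0]$. Hence

$$\chi(e)-\chi(d)\ge\chi(u)\ge\chi(u)+2c\alpha d .$$

Move $\chi(d)$ to the right in both inequalities and integrate. We have $\int d\,d\mu=0$, and $\int e\,d\mu=0$ if $a\ne0$. This yields (4), which implies (b). □

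## 4. Proofs of Theorems 2–4

**PROOF OF THEOREM 2.** (i) We use the Hardy–Littlewood–Pólya principle [Bennett and Sharpley (1988), Chapter 2, Theorem 4.6] in the following equivalent form. If $\int(|g_1|-s)_+d\mu\le\int(|g_2|-s)_+d\mu$ for all $s\ge0$, then $\|g_1\|\le\|g_2\|$.

If $\alpha=0$, then $|d|\le|e|$ and the claim is clear. Otherwise apply Lemma 2. Inequality (8) for the losses $(|x|-s)_+$ gives $\|d\|\le\|w\|$. Moreover, $w=Q_Av$, and $|v|\le|e|$ by (9). Hence $\|d\|\le\kappa\|v\|\le\kappa\|e\|$.

(ii) Choose $A$, and $v$ vanishing off $A$, with $\|Q_Av\|>\kappa'\|v\|$. By truncation and the Fatou property, $v$ may be taken bounded. Write $v=w+\alpha1_A$ with $w=Q_Av$. Since $\kappa'\ge1$ we have $\alpha\ne0$, and after a change of sign $\alpha>0$. The function $\rho(y)=\|w+y1_A\|$ is convex and $\rho(0)>\kappa'\rho(\alpha)\ge\rho(\alpha)$. Therefore $\rho(y)\ge\rho(0)$ for $y\le0$.

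We average over rotations, as in the theory of minimal projections [Rudin (1962)]. Identify $A$, with its normalized measure, with the circle $\mathbb R/\mathbb Z$ up to null sets. Put $M=1/\mu(A)$ and, for small $\varepsilon>0$,

$$\hat f=(M+\varepsilon\alpha)1_A,\qquad f_\theta=\big(M-\varepsilon w(\cdot+\theta)\big)1_A,\quad 0\le\theta<1 .$$

Each $f_\theta$ is a bounded density, and $\|\hat f-f_\theta\|=\varepsilon\rho(\alpha)$.

Any density $g$ has mean value $g_A\le M$ on $A$. Rearrangement invariance and Minkowski's integral inequality give

$$\int_0^1\|g-f_\theta\|\,d\theta\ge\int_0^1\big\|\big(g(\cdot-\theta)-M+\varepsilon w\big)1_A\big\|\,d\theta\ge\|(g_A-M)1_A+\varepsilon w\|\ge\varepsilon\rho(0).$$

Also $f_\theta\ge(1-\varepsilon\|w\|_\infty/M)\,M1_A$. Comparing expectations under $f_\theta$ with those under the density $M1_A$, we obtain

$$\int_0^1E_{f_\theta}\|\bar f-f_\theta\|\,d\theta\ge(1-\varepsilon\|w\|_\infty/M)^n\,\varepsilon\rho(0)$$

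for every bona fide $\bar f$. For small $\varepsilon$ the right side exceeds $\kappa'\varepsilon\rho(\alpha)$. □

**PROOF OF THEOREM 3.** Let $Z$ be two-valued and give equality in (6). Since $C_p>1$ we have $EZ\ne0$, and we may assume that $\alpha=EZ>0$. Then $X=Z-\alpha$ satisfies

$$E|X|^p=C_p^p\,E|X+\alpha|^p>0. \tag{11}$$

In particular, Lemma 3 applies to $X$ and $\varphi(x)=|x|^p$.

(i) Here $a=0$ in both classes, so the claim follows from (5), (6) and (11).

(ii) Let $\hat f$ have finite maximal risk on $\mathscr F$. Under each $f\in\mathscr F$ we have $\hat f\in L_1+L_p\subset\mathscr U$ almost surely. On the Borel set of samples where $\hat f\notin\mathscr U$, let $\bar f$ be a fixed density. Where (1) applies, put $\bar f=\hat f^*$. If $\mu(S)<\infty$, this covers all samples, and (7) gives the inequality.

If $\mu(S)=\infty$, there remain the samples with $\delta=1-\int\hat f_+d\mu>0$. For these put $\bar f=\hat f_++\delta1_B/\mu(B)$, where $B$ is a fixed set of finite positive measure. Then almost surely

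$$\|\bar f-f\|_p\le C_p\|\hat f-f\|_p+\mu(B)^{1/p-1}.$$

Apply Minkowski's inequality and let $\mu(B)\to\infty$.

For equality take $\mathscr F=\bigcup_N\mathscr F_N$. The estimator $(M+\alpha)1_A$ shows that $r_n(\mathscr F)\le\mu(A)E|X+\alpha|^p$. Lemma 3 shows that $r_n^*(\mathscr F)\ge\mu(A)E|X|^p$. By (11) and the inequality just proved, both bounds are equalities.

(iii) A change of scale multiplies all risks by the same number, so we may take the bandwidth to be one. Let $A=[0,1]$ and $M=1$, with intervals as cells. Rescale $(X,\alpha)$ so that $|X|\le1$. By (11) we can choose $\varepsilon>0$ with

$$K\big[(E|X+\alpha|^p)^{1/p}+3\varepsilon\big]^p<E|X|^p. \tag{12}$$

Let $V$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,m$. Put $V_\eta=\eta^{-1}V(\cdot/\eta)$ and

$$W=(1+\alpha)V_\eta-\alpha V_{1/\eta}.$$

This kernel also has integral one and the required vanishing moments. Since $p>1$,

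$$\|W*1_A-(1+\alpha)1_A\|_p\le(1+\alpha)\|V_\eta*1_A-1_A\|_p+\alpha\|V_{1/\eta}\|_p\to0\quad\text{as }\eta\to0 .$$

Fix $\eta$ so that the left side is at most $\varepsilon$.

For $f\in\mathscr F_N$, the functions $\hat f$, $W*f$ and $W*1_A$ vanish almost surely off the fixed compact set $A+\operatorname{supp}W$. The function $f-1_A$ is bounded by one and has integral zero on each cell. Hence $|W*f-W*1_A|\le\|W'\|_\infty/N$, and $\|W*f-W*1_A\|_p\le\varepsilon$ for large $N$.

The variable $\hat f(t)-W*f(t)$ is centered, is bounded by $2\|W\|_\infty$, and has variance at most $\|W\|_\infty^2/n$. Hence $E_f\|\hat f-W*f\|_p^p\le\varepsilon^p$ for $n\ge n_0$, where $n_0$ depends on neither $N$ nor $f$.

Finally, $\|(1+\alpha)1_A-f\|_p^p=E|X+\alpha|^p$. For $n\ge n_0$ and large $N$, Minkowski's inequality now gives

$$\sup_{f\in\mathscr F_N}R_p(\hat f,f)\le\big[(E|X+\alpha|^p)^{1/p}+3\varepsilon\big]^p .$$

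The assertion follows from (12) and Lemma 3. □

**PROOF OF THEOREM 4.** Let $\mu(S)<\infty$. Where $\hat f\in\mathscr U$, use $\hat f^*$ and (7) with $C_2=1$. For the other samples the loss of $\hat f$ is infinite, and any density will do.

Let $\mu(S)=\infty$. We show that no bona fide $\bar f$ is as good as $\hat f=0$. Suppose that $E_f\|\bar f-f\|_2^2\le\|f\|_2^2$ for all bounded densities $f$. Then $E_f\|\bar f\|_2^2\le4\|f\|_2^2<\infty$, and expanding the square gives

$$E_f\|\bar f\|_2^2\le2\|f\|_2\,E_f\|\bar f\|_2. \tag{13}$$

Choose $A$ with $\mu(A)=1$, and sets $B_j$ disjoint from $A$ with $\mu(B_j)=j$. For $0<\varepsilon<1$ consider the density

$$f=\varepsilon1_A+(1-\varepsilon)1_{B_j}/j .$$

Exactly $k$ observations fall in $A$ with probability $\pi_k(\varepsilon)=\binom nk\varepsilon^k(1-\varepsilon)^{n-k}$. Let $s_{kj}$ be the square root of the conditional expectation of $\|\bar f\|_2^2$ given this event. It does not depend on $\varepsilon$. Taking $\varepsilon=1/2$ shows that it is bounded in $j$. Moreover, $s_{nj}$ does not depend on $j$, and it is positive because $\bar f$ is a density.

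Pass to a subsequence along which $s_{kj}\to s_k$ for every $k$. Since $\|f\|_2\to\varepsilon$ as $j\to\infty$, (13) and the conditional Cauchy–Schwarz inequality give

$$\sum_{k=0}^n\pi_k(\varepsilon)s_k^2\le2\varepsilon\sum_{k=0}^n\pi_k(\varepsilon)s_k,\qquad0<\varepsilon<1 .$$

Let $l$ be the least index with $s_l>0$; it exists because $s_n>0$. Dividing by $\varepsilon^l$ and letting $\varepsilon\to0$ gives $\binom nl s_l^2\le0$, a contradiction. □

## REFERENCES

BENNETT, C. and SHARPLEY, R. (1988). *Interpolation of Operators*. Academic Press, Boston.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

EFROMOVICH, S. (1999). *Nonparametric Curve Estimation*. Springer, New York.

FRANCHETTI, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital. B (7)* **4** 803–821.

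GAJEK, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* **14** 1612–1618.

GLAD, I. K., HJORT, N. L. and USHAKOV, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.* **30** 415–427.

HALL, P. and MURISON, R. D. (1993). Correcting the negativity of high-order kernel density estimators. *J. Multivariate Anal.* **47** 103–122.

HAN, Y., JIAO, J. and WEISSMAN, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory* **61** 6343–6354.

KAŁUSZKA, M. (1998). On the Devroye–Györfi methods of correcting density estimators. *Statist. Probab. Lett.* **37** 249–257.

MÓRI, T. F. (2009). Sharp inequalities between centered moments. *J. Inequal. Pure Appl. Math.* **10** Article 99.

PINELIS, I. (2013). Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities. In *High Dimensional Probability VI* 81–93. Birkhäuser, Basel.

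RUDIN, W. (1962). Projections on invariant subspaces. *Proc. Amer. Math. Soc.* **13** 429–432.

SHARGORODSKY, E. and SHARIA, T. (2020). Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925.

TANG, R., CHHOR, J., KLOPP, O., TSYBAKOV, A. B. and ZHANG, A. R. (2026). Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.

XIA, D. and KOLTCHINSKII, V. (2016). Estimation of low rank density matrices: bounds in Schatten norms and other distances. arXiv:1604.04600.
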